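# BILEVEL CALIBRATION OF POINT SPREAD FUNCTIONS ON LARGE NOISY IMAGES: ASYMPTOTIC SMOOTHNESS FOR ANISOTROPIC TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a point spread function through a total-variation model is a nonsmooth bilevel problem with several inequivalent notions of stationarity. We show that white Gaussian noise of any positive level removes the nonsmoothness on large two-dimensional images. The lower level is assumed coercive, and the model parameters are fixed in pixel units. For anisotropic total variation, the hypergradients obtained from the Clarke-type adjoint system, from smoothing, and from image patches all agree up to an arbitrarily small error per pixel. This holds with probability exponentially close to one, simultaneously over a compact family of point spread functions. The required smoothing parameter and patch size are not explicit, but they depend neither on the image nor on its size. Thus B-, M-, and C-stationarity coincide asymptotically. For isotropic total variation the same holds if the regularization is weak relative to the noise; for arbitrary weights the hypergradients agree under a bound on the multipliers. The key step, valid for both discretizations and all weights, is that deconvolution of a noisy stationary scene produces no infinite flat region. The main result fails without noise, and it fails in three dimensions.

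## 1. Introduction

The point spread function (PSF) of a microscope, telescope, or camera is seldom known exactly. Hintermüller and Wu [11] proposed to calibrate it by bilevel optimization. A total-variation (TV) model reconstructs an image $u(h)$ for each candidate PSF $h$, and a reduced objective $\widehat J(h)=J(u(h),h)$ scores the reconstruction. The same scheme is used to learn regularization weights [7, 16].

Since TV is nonsmooth, $\widehat J$ has kinks, and one faces the usual hierarchy of stationarity concepts [18]. One would like B(ouligand)-stationarity, which excludes feasible descent directions. Local minimizers are also M(ordukhovich)-stationary. The algorithm of [11] is shown, for bounded multipliers, to have a C(larke)-stationary accumulation point, and such a point may still admit descent. The experiments in [11] solve a smoothed problem with a fixed final smoothing parameter. Later work has refined the optimality conditions and the algorithms; see, e.g., [8, 19]. To our knowledge, no existing result decides whether the gaps between these notions matter on large images, or whether the smoothing parameter must shrink as the image grows.

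Two standard tools do not settle this. For fixed $h$, the reconstruction is differentiable at almost every datum [22], but a computed $h$ depends on the data and may lie on a kink. Uniform laws of large numbers for subdifferentials concern independent samples, and can fail even then [21]. Here there is one image, and the lower level couples all of its pixels.

In this work we answer both questions for anisotropic TV with any finite stencil and any regularization weight. We assume a coercive lower level, a bounded scene with $N=n^2$ pixels, and white Gaussian noise of a fixed positive level. For every $\varepsilon>0$ we find $\delta>0$, independent of the scene and of $n\ge1/\delta$, such that with probability at least $1-e^{-\delta N}$,

$$(1)\qquad |\widehat J(h_2)-\widehat J(h_1)-\langle G,h_2-h_1\rangle|\le\varepsilon N|h_2-h_1|\quad\text{whenever } |h_1-h|,\ |h_2-h|\le\delta .$$

This holds for all $h$ at once and for every *hypergradient* $G$ at $h$. The vector $G$ may come from any solution of the C-stationarity adjoint system, from smoothing with parameter at most $\delta$, or from patches of side at least $1/\delta$. Consequently, C-stationary points and stationary points of the smoothed problem are nearly B-stationary. For stationary random scenes, $\widehat J/N$ converges to a continuously differentiable function.

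For the isotropic TV used in [11] the result is less complete. We obtain the same conclusions when the TV weight is small relative to the noise. For arbitrary weights we prove agreement of those hypergradients whose multipliers are bounded in mean square. In all cases the field of view grows while the PSF support, the weights, and the noise level stay fixed in pixel units. The constant $\delta$ comes from a compactness argument and is not explicit.

The mechanism is the rounding of phase transitions by disorder, predicted by Imry and Ma [13] and proved by Aizenman and Wehr [2]; see [6] for quantitative versions. We borrow their comparison of Gaussian fluctuations with a boundary cost, in an integrated form close to that of [1]. For anisotropic denoising, the level sets of the solution are ground states of a random field Ising model [5], and for a constant scene and one fixed level much sharper information is available [9]. We need all levels at once, and both blur and isotropy destroy the reduction to level sets. Our argument uses only the monotonicity of the subdifferential.

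Section 2 sets up the model. Section 3 studies the lower-level problem on the infinite lattice. The main theorem is proved in section 4 and applied to stationarity in section 5. Section 6 shows that noise and dimension two are both needed.

## 2. A bilevel model on growing domains

Let $\Omega=\{1,\dots,n\}^2$ and $N=n^2$. The observation is

$$(2)\qquad z=y+\sigma\xi ,$$

where the blurred scene $y\in[0,1]^\Omega$ is arbitrary, $\sigma>0$, and $\xi$ is a white noise, i.e. its entries are independent standard Gaussians. We write $\|\cdot\|$ for the unnormalized $\ell^2$-norm.

### 2.1. Lower-level problem

The discrete gradient is indexed by *cells* $b$. Each cell has an anchor $j\in\mathbb Z^2$ and a stencil $[b]\subset\mathbb Z^2$.

- *Anisotropic TV.* Fix a finite set $\mathcal S\subset\mathbb Z^2\setminus\{0\}$ containing $e_1,e_2$, and weights $\omega_i>0$. For $b=(j,i)$ with $i\in\mathcal S$, put $(\nabla u)_b=\omega_i(u_{j+i}-u_j)$ and $[b]=\{j,j+i\}$.
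- *Isotropic TV.* For $b=j$, put $(\nabla u)_b=(u_{j+e_1}-u_j,\,u_{j+e_2}-u_j)$ and $[b]=\{j,j+e_1,j+e_2\}$.

On a rectangle, images are extended by zero. We retain either all cells whose stencil meets the rectangle or, as in [11], those anchored in it.

Let $Q\subset\mathbb R^m$ be compact and convex. Each $h\in Q$ determines a kernel $k(h)$ supported in $[-r,r]^2$ with $\sum_ik_i(h)=1$, a fidelity weight $\lambda(h)>0$, and a background level $\beta(h)$. All three are $C^1$ near $Q$. Let $K(h)u$ be the restriction of $k(h)*u$ to the rectangle. The lower-level problem is

$$(3)\qquad \min_u\ \frac\mu2\|\nabla u\|^2+\frac{\lambda(h)}2\|K(h)u+\beta(h)\mathbf 1-z\|^2+\alpha\sum_b\varphi_\gamma((\nabla u)_b),$$

where $\alpha>0$, and either $\mu>0$, or $\mu=0$ and $K\equiv I$. The TV model has $\varphi_0=|\cdot|$. For $\gamma>0$ we use the convex $C^2$ smoothing of [11, 16]:

$$\varphi_\gamma(s)=\frac{3|s|^2}{4\gamma}-\frac{|s|^4}{8\gamma^3}\quad(|s|<\gamma),\qquad \varphi_\gamma(s)=|s|-\frac{3\gamma}8\quad(|s|\ge\gamma).$$

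The model of [11] has $\lambda\equiv1$ and $\beta\equiv0$. Learning a denoising weight corresponds to $K\equiv I$ and $\lambda(h)=h$.

Put $A(h)=\lambda K^\top K+\mu\nabla^\top\nabla$, $g(h)=\lambda K^\top(z-\beta\mathbf 1)$, and $F(u,h)=A(h)u-g(h)$. Then (3) is equivalent to the state equation

$$(4)\qquad F(u,h)+\alpha\nabla^\top p=0,\qquad p_b\in\partial\varphi_\gamma((\nabla u)_b).$$

Throughout, $c$ and $C$ denote positive constants independent of $h$, $\gamma$, $y$, and the domain.

**Lemma 2.1** (Uniform coercivity). *On every rectangle with sides larger than $2r$, and on $\ell^2(\mathbb Z^2)$, we have $\langle A(h)u,u\rangle\ge c\|u\|^2$.*

*Proof.* This is clear if $K\equiv I$, so let $\mu>0$. Consider a window $W=j+[-r,r]^2$ inside the domain. Since the kernel sums to one, for $i\in W$ the number $u_i-(Ku)_j$ is a linear combination, with bounded coefficients, of nearest-neighbor differences in $W$. These windows cover the domain with bounded overlap. Squaring and summing gives $\|u\|^2\le C(\|Ku\|^2+\|\nabla u\|^2)$. $\square$

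In particular $u$ is unique, although $p$ need not be.

### 2.2. Upper-level problem and hypergradients

Let $u(h)$ solve (3) on $\Omega$ with $\gamma=0$. The bilevel problem is to minimize $\widehat J(h)=J(u(h),h)$ over $Q$. For $\Gamma\ge1$, a $C^1$ function $J$ is called *$\Gamma$-regular* if

$$(5)\qquad\begin{aligned}&\|D_uJ(u,h)\|\le\Gamma(\|u\|+n),\\ &n\|D_uJ(u,h)-D_uJ(u',h')\|+|D_hJ(u,h)-D_hJ(u',h')|\le\Gamma n\big(\|u-u'\|+n|h-h'|\big).\end{aligned}$$

An example is the tracking objective $\frac12\|u-u_{\rm ref}\|^2$ with $\|u_{\rm ref}\|=O(n)$, plus a quadratic penalty on $h$ of weight $O(N)$.

A *tiling* is a partition of $\Omega$ into rectangles with sides larger than $2r$. Given a tiling, we pose (3) separately on each tile, so that $A$, $g$, $F$, and $\nabla$ become direct sums.

**Definition 2.2** (Linearization and hypergradient). A *linearization* at $h$ consists of a tiling, a number $\gamma\ge0$, a solution $(u,p)$ of (4), and a pair $(v,w)$ which, for $a=D_uJ(u,h)^\top$, satisfies

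$$(6)\qquad A(h)v+\alpha\nabla^\top w=-a,$$

$$(7)\qquad\begin{cases}w_b=\varphi_\gamma''((\nabla u)_b)(\nabla v)_b&\text{if }\gamma>0\text{ or }(\nabla u)_b\ne0,\\ (\nabla v)_b=0&\text{if }\gamma=0,\ |p_b|<1,\\ (\nabla v)_b\in\mathbb Rp_b,\ \ \langle w_b,(\nabla v)_b\rangle\ge0&\text{if }\gamma=0,\ (\nabla u)_b=0,\ |p_b|=1.\end{cases}$$

Its *hypergradient* is $G=D_hJ(u,h)^\top+D_hF(u,h)^\top v$. The linearization is *$\delta$-fine* if $\gamma\le\delta$ and all tile sides are at least $1/\delta$.

For $\gamma>0$, $G$ is the gradient of the smoothed reduced objective. For one tile and $\gamma=0$, (6)–(7) is the adjoint system of [11, Corollary 4.3]. The point $h$ is *C-stationary* if $-G\in\mathcal N_Q(h)$ for some such linearization, where $\mathcal N_Q$ is the normal cone. M-stationarity imposes stronger conditions in the last line of (7). The point $h$ is *B-stationary* if the lower directional derivative of $\widehat J$ at $h$ is nonnegative in every feasible direction.

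**Lemma 2.3.** *Let (4), (6), and (7) hold for some $a$, and put $E_b=\langle w_b,(\nabla v)_b\rangle$. Then $E_b\ge0$, and*

$$(8)\qquad c\|v\|^2+\alpha\sum_bE_b\le\|a\|^2/c,$$

$$(9)\qquad |(\nabla v)_b|^2-\langle p_b,(\nabla v)_b\rangle^2\le\max(|(\nabla u)_b|,\gamma)\,E_b .$$

*Proof.* In the last two cases of (7), $E_b\ge0$ and both sides of (9) vanish. In the first case it suffices to show

$$\max(|s|,\gamma)\,\varphi_\gamma''(s)\succeq I-\varphi_\gamma'(s)\varphi_\gamma'(s)^\top\succeq0.$$

For $|s|\ge\gamma$ the first relation is an equality. For $q=|s|/\gamma<1$ we have $|\varphi_\gamma'(s)|=(3q-q^3)/2\in[q,1]$. The radial eigenvalue of $\gamma\varphi_\gamma''(s)$ is $\frac32(1-q^2)\ge1-|\varphi_\gamma'(s)|^2$. The tangential one, if present, is $(3-q^2)/2\ge1$. Finally, (8) follows by testing (6) with $v$. $\square$

## 3. Solution mapping on the infinite lattice: Existence, finite plateaus, and nondegeneracy

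In this section $h$ is fixed, $\gamma=0$, and all operators act on $\mathbb Z^2$. A field is *tempered* if it grows at most polynomially. We consider

$$(10)\qquad Au+\alpha\nabla^\top p=g,\qquad p_b\in\partial|\cdot|((\nabla u)_b).$$

**Lemma 3.1** (Solution mapping). *For tempered $g$, there is exactly one tempered $u=U(g)$ that satisfies (10) with some $p$. The map $U$ is Borel and commutes with translations. If $f\in\ell^2$, then $x=U(g+f)-U(g)$ belongs to $\ell^2$, and*

$$(11)\qquad\langle Ax,x\rangle\le\langle f,x\rangle .$$

*Proof.* Let $\eta_j=e^{-\kappa|j-i|}$, with $i\in\mathbb Z^2$ and $\kappa>0$ small. Suppose that $x$ and $f$ are tempered, that $|q_b|\le2$ and $\langle q_b,(\nabla x)_b\rangle\ge0$ for all $b$, and that $Ax+\alpha\nabla^\top q=f$ on the support of $x$. On each stencil, $\eta^2$ is constant up to a factor $1+O(\kappa)$. Testing with $\eta^2x$ therefore gives

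$$(12)\qquad\langle Ax,\eta^2x\rangle\le\langle f,\eta^2x\rangle+C\kappa\sum_j\eta_j^2|x_j|.$$

As $A$ has finite range, $\|\eta A\eta^{-1}-A\|\le C\kappa$. So the left side is at least $\frac c2\|\eta x\|^2$. In dimension two $\|\kappa\eta\|\le C$, and hence

$$(13)\qquad\|\eta x\|\le C(\|\eta f\|+1).$$

Let $u^L$ minimize $\frac12\langle Au,u\rangle-\langle g,u\rangle+\alpha\sum_b|(\nabla u)_b|$ among fields supported in $[-L,L]^2$. By (13) with $\kappa$ fixed, $|u^L_i|$ is bounded by a polynomial in $|i|$, uniformly in $L$. Along a subsequence, $u^L$ and its dual variable converge pointwise to a tempered solution of (10).

Now let $(x,q)$ be the difference of any two tempered solutions whose data differ by $f\in\ell^2$. Letting $\kappa\to0$ in (13) shows that $x\in\ell^2$. Since $\kappa\eta^2\to0$ weakly in $\ell^2$, (12) then yields (11). The case $f=0$ gives uniqueness, and with it translation covariance. It also shows that the whole sequence $u^L$ converges, so $U$ is Borel. $\square$

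For $\tau\ge0$, join all pixels of $[b]$ whenever $|(\nabla u)_b|\le\tau$. The resulting connected components are the *$\tau$-clusters* of $u$. The $0$-clusters are called *plateaus*. We write $Z=\{b:(\nabla u)_b=0\}$ for the active set. A field is constant on every plateau exactly when its gradient vanishes on $Z$.

**Lemma 3.2** (Derivatives). *Let $f^1,\dots,f^l\in\ell^2$ and $u^t=U(g+\sum_it_if^i)$. For almost every $t\in\mathbb R^l$, each partial derivative $\dot u=\partial u^t/\partial t_i$ exists in $\ell^2$, is constant on every plateau of $u^t$, and satisfies $\langle A\dot u,\dot u\rangle\le\langle f^i,\dot u\rangle$.*

*Proof.* By (11), $t\mapsto u^t-u^0$ is a Lipschitz map into a Hilbert space, so it is differentiable almost everywhere. The inequality also follows from (11). For each $b$, the derivative of the Lipschitz function $t\mapsto(\nabla u^t)_b$ vanishes almost everywhere on its zero set. $\square$

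For the rest of this section, let $y$ be a bounded stationary random field, let $\xi$ be an independent white noise, and put

$$B=\lambda K^\top,\qquad g=B(y+\sigma\xi),\qquad u=U(g),\qquad\Lambda_L=\{1,\dots,L\}^2 .$$

The next proof compares two facts. An infinite plateau cannot respond to a square-summable perturbation. On the other hand, the bound $|p_b|\le1$ forces a large box to follow a uniform change of its data.

**Theorem 3.3** (Finite plateaus). *For both discretizations and all $\alpha,\sigma>0$, almost surely every plateau of $u$ is finite.*

*Proof.* By ergodic decomposition we may assume that $y$ is ergodic. White noise is mixing, so $(y,\xi)$ is ergodic too. Let $\theta_L(\xi)$ be the fraction of pixels of $\Lambda_L$ that lie in infinite plateaus. By the mean ergodic theorem, $\theta_L\to\theta$ in $L^2$, where $\theta$ is the probability that the plateau of the origin is infinite.

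Put $\phi=L^{-1}\mathbf 1_{\Lambda_L}$, $\zeta=K\phi$, and $\rho=\mu\nabla^\top\nabla\phi$. Then $A\phi=B\zeta+\rho$, and

$$\|\phi\|=1,\qquad\|\zeta\|\le C,\qquad\sum_b|(\nabla\phi)_b|\le C,\qquad\|\rho\|\le CL^{-1/2}.$$

Let $(u^t,p^t)$ solve (10) with datum $g+tB\zeta$. This corresponds to the noise $\xi^t=\xi+t\zeta/\sigma$. By Lemma 3.2, for almost every $t$ we have $\|\dot u\|\le C$ and $\langle B\zeta-A\dot u,\dot u\rangle\ge0$. Being square-summable and constant on plateaus, $\dot u$ vanishes on all infinite plateaus of $u^t$. Hence

$$c\,\theta_L(\xi^t)\le c\|\phi-\dot u\|^2\le\langle B\zeta-A\dot u+\rho,\ \phi-\dot u\rangle\le\langle B\zeta-A\dot u,\phi\rangle+CL^{-1/2}.$$

Integrating over $[0,T]$ and using (10), we obtain

$$(14)\qquad c\int_0^T\theta_L(\xi^t)\,dt\le\alpha\langle p^T-p^0,\nabla\phi\rangle+CTL^{-1/2}\le C+CTL^{-1/2}.$$

The law of $\xi^t$ has a density with respect to that of $\xi$, with $L^2$-norm $\exp(t^2\|\zeta\|^2/(2\sigma^2))$. This bound is uniform in $L$. By the Cauchy–Schwarz inequality, $\mathbb E\,\theta_L(\xi^t)\to\theta$ uniformly for $t\in[0,T]$. Taking expectations in (14) and letting $L\to\infty$ gives $c\,\theta T\le C$. As $T$ is arbitrary, $\theta=0$. $\square$

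Since $p$ is not unique, strict complementarity of one dual solution does not control (7). We need a statement about all dual solutions. Its proof combines Sard's theorem with an absolute continuity argument of Bouleau–Hirsch type [4].

**Theorem 3.4** (Nondegeneracy). *Almost surely the following holds for every $p$ that satisfies (10). If a field $v$ satisfies*

$$(15)\qquad|\langle p_b,(\nabla v)_b\rangle|=|(\nabla v)_b|\quad\text{for all }b\in Z,$$

*then $v$ is constant on every plateau.*

*Proof.* By Theorem 3.3 it suffices to fix a finite set $P$, with $|P|\ge2$ and connected through the stencils it contains, and to work on the event that $P$ is a plateau. Let $Z_P$ be the set of cells with $[b]\subset P$. Let $\partial P$ be the set of the other cells that meet $P$. On this event $Z_P\subset Z$ and $\partial P\cap Z=\emptyset$.

Let $D$ be the gradient from $\mathbb R^P$ to the cells in $Z_P$. The range of $D^\top$ is the space $X$ of mean-zero vectors in $\mathbb R^P$.

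*Step 1: Degeneracy forces $D^\top p$ into a null set.* The set $\{(p_b)_{b\in Z_P}:|p_b|\le1\}$ is a finite union of smooth manifolds, each a product of unit spheres and open unit balls. Suppose that (15) holds with $v$ nonconstant on $P$. Then $(\nabla v)_b=0$ where $|p_b|<1$, and $(\nabla v)_b$ is parallel to $p_b$ elsewhere on $Z_P$. So $\langle v,D^\top\dot p\rangle=0$ for every tangent vector $\dot p$ of the manifold through $p$. Since $v|_P$ is not orthogonal to $X$, the vector $D^\top(p|_{Z_P})$ is a critical value of $D^\top$ on that manifold. By Sard's theorem it lies in a deterministic Borel null set $\mathcal B\subset X$.

*Step 2: This null set is avoided.* Let $\Pi$ denote restriction to $P$ followed by orthogonal projection onto $X$. Fix $\tau>0$. Whenever $|(\nabla u)_b|>\tau$ on $\partial P$, define

$$s=\Pi\big(\alpha^{-1}(g-Au)-\nabla^\top\widehat p\,\big),$$

where $\widehat p_b=(\nabla u)_b/|(\nabla u)_b|$ on $\partial P$ and $\widehat p_b=0$ otherwise. If $P$ is a plateau, then $s=D^\top(p|_{Z_P})$ for every dual solution $p$. Let $\mathcal E$ be the event that $P$ is a plateau, $|(\nabla u)_b|>\tau$ on $\partial P$, and $s\in\mathcal B$. It remains to prove $\mathbb P(\mathcal E)=0$.

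Let $x^1,\dots,x^l$ be an orthonormal basis of $X$, extended by zero. The symbol of $B$ is a nonzero trigonometric polynomial, so $B$ has dense range in $\ell^2$. Given $\epsilon>0$, choose finitely supported $\zeta^i$ with $\|B\zeta^i-x^i\|\le\epsilon$. Fix $(y,\xi)$ and consider the noise $\xi^t=\xi+\sigma^{-1}\sum_it_i\zeta^i$.

For almost every $t$ at which $\mathcal E$ occurs, Lemma 3.2 shows that $\dot u=\partial u^t/\partial t_i$ is constant on $P$, and so orthogonal to $x^i$. Therefore $c\|\dot u\|^2\le\langle B\zeta^i-x^i,\dot u\rangle$, which gives $\|\dot u\|\le\epsilon/c$. It follows that

$$\partial s/\partial t_i=\alpha^{-1}x^i+O\big(\epsilon(1+1/\tau)\big).$$

For small $\epsilon$, the locally Lipschitz map $t\mapsto s\in X$ thus has a nonzero Jacobian determinant at these points. It maps them into $\mathcal B$, so they form a null set by the area formula.

By Fubini's theorem there is a deterministic $t$ with $\mathbb P((y,\xi^t)\in\mathcal E)=0$. The laws of $(y,\xi^t)$ and $(y,\xi)$ are equivalent, so $\mathbb P(\mathcal E)=0$. A countable union over $P$ and rational $\tau$ finishes the proof. $\square$

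The last result of this section is needed only for isotropic TV.

**Proposition 3.5.** *For isotropic TV there is $c_0>0$, depending only on $\mu$ and the functions $k$ and $\lambda$, such that for $\alpha\le c_0\sigma$ all $\alpha$-clusters of $u$ are almost surely finite.*

*Proof.* Constants in this proof do not depend on $\alpha$ or $\sigma$. The estimate for $\eta A\eta^{-1}$ in Lemma 3.1 shows that the kernel of $A^{-1}$ decays exponentially, uniformly in $h$. Hence $\|u-A^{-1}g\|_\infty\le C\alpha$. Put $Y_j=(A^{-1}B\xi)_{j+e_1}-(A^{-1}B\xi)_j$. If $|(\nabla u)_j|\le\alpha$, then $Y_j$ lies in an interval of length $C\alpha/\sigma$ determined by $y$.

The Gaussian field $Y$ has spectral density $S(\vartheta)=\lambda^2|e^{\mathrm i\vartheta_1}-1|^2|\widehat k(\vartheta)|^2/\widehat A(\vartheta)^2$. Integrals below are averages over the torus. Mahler's inequality [17] gives $\exp\int\log|\widehat k|\ge2^{-4r}\sum_i|k_i|\ge2^{-4r}$, so $\int\log S\ge-C$.

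Let $\Sigma$ be the covariance matrix of $Y$ on $l$ distinct pixels, with an orthonormal eigenbasis $\psi^1,\dots,\psi^l$. By Jensen's inequality,

$$\log\det\Sigma=\sum_i\log\int S|\widehat\psi^i|^2\ge\int\log S\sum_i|\widehat\psi^i|^2=l\int\log S\ge-Cl .$$

Hence $l$ given cells all satisfy $|(\nabla u)_j|\le\alpha$ with probability at most $(C\alpha/\sigma)^l$. Each stencil meets six others, so at most $6^l$ chains of $l$ distinct cells start at a given cell. If $6C\alpha/\sigma<1$, there is almost surely no infinite chain of such cells. $\square$

## 4. Uniform consistency of hypergradients

We now return to finite images and prove the main result.

**Theorem 4.1** (Uniform consistency). *Fix the lower-level model of section 2, $\sigma>0$, $\Gamma\ge1$, and $\varepsilon>0$. There is $\delta>0$ such that, for every $n\ge1/\delta$ and every $y\in[0,1]^\Omega$, the following holds with probability at least $1-e^{-\delta N}$. For every $\Gamma$-regular $J$ and all $h,h'\in Q$ with $|h-h'|\le\delta$, any two $\delta$-fine linearizations at $h$ and $h'$ satisfy*

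$$\|u-u'\|\le\varepsilon\sqrt N,\qquad|G-G'|\le\varepsilon N,$$

*in each of the following cases:*

(a) *the total variation is anisotropic;*

(b) *it is isotropic and $\alpha\le c_0\sigma$, with $c_0$ from Proposition 3.5;*

(c) *it is isotropic and both linearizations satisfy $\sum_{b:\,|(\nabla u)_b|>\gamma}|w_b|^2\le\Gamma N$.*

*Proof.* We argue by contradiction, using local weak convergence [3] to pass to the infinite lattice.

Put $\varepsilon'=\varepsilon/(2\Gamma)$ and let $\delta\le\varepsilon'$. Let $\mathcal E$ be the set of noise vectors for which there exist $h,h'$ with $|h-h'|\le\delta$, vectors $a,a'$, and two $\delta$-fine solutions of (4), (6), (7) such that

$$(16)\qquad\|a\|\le\Gamma(\|u\|+n),\quad\|a'\|\le\Gamma(\|u'\|+n),\quad\|a-a'\|\le\Gamma(\|u-u'\|+\delta n),$$

$$(17)\qquad\Delta:=n^{-1}\|u-u'\|+N^{-1}\big|D_hF(u,h)^\top v-D_hF(u',h')^\top v'\big|\ge\varepsilon' .$$

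Here each $F$ refers to its own tiling. In case (c) we also require the bounds on $w$ and $w'$. By (5), the assertion holds outside $\mathcal E$.

As a projection of a Borel set, $\mathcal E$ is Lebesgue measurable. By the Jankov–von Neumann theorem [14, Theorem 18.1], the two solutions can be selected measurably on it. Suppose that $\mathbb P(\mathcal E)>e^{-\delta N}$ along a sequence of triples $(\delta,n,y)$ with $\delta\to0$ and $n\ge1/\delta$. We suppress the sequence index.

*Step 1: A stationary limit.* Cover $Q$ by $C\delta^{-m}$ balls of radius $\delta$. For one of them, the part $\mathcal E'$ of $\mathcal E$ on which the selected $h$ lies in that ball has probability at least $c\,\delta^me^{-\delta N}\ge e^{-C\delta N}$. We may assume that the centers of these balls converge to some $h^*\in Q$.

Let $\widetilde\xi$ have the Gaussian law conditioned on $\mathcal E'$. Its relative entropy with respect to the standard Gaussian law is at most $C\delta N$. By Talagrand's inequality [20], the squared quadratic Wasserstein distance between the two laws is at most twice this entropy. So $\widetilde\xi$ can be coupled with a white noise $\xi$ in such a way that

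$$(18)\qquad\mathbb E\|\widetilde\xi-\xi\|^2\le C\delta N.$$

Consider the selected solutions for $\widetilde\xi$. Testing (4) with $u$ gives $c\|u\|\le\|g\|$. Together with (8) and (16), this yields

$$\mathbb E\Big[\|u\|^2+\|a\|^2+\|v\|^2+\sum_bE_b\Big]\le CN,$$

and likewise for the primed fields.

Give each cell anchored in $\Omega$ the values it has in the tile containing its anchor, and extend all fields by zero to $\mathbb Z^2$. Choose a pixel of $\Omega$ uniformly and independently, and move it to the origin. The translated fields $y,\xi,\widetilde\xi,u,p,a,v,E$, together with their primed versions, are tight in the product topology. Along a subsequence they converge jointly in law. The distance from the origin to the boundaries of its two tiles tends to infinity in probability.

The limit is stationary, and $u,a,v,u',a',v'$ have finite second moments in it. In the limit, $\xi$ is a white noise independent of $y$, and $\widetilde\xi=\xi$ by (18). By Skorokhod's representation we may assume that all these convergences hold almost surely. Limit fields are marked by a bar.

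*Step 2: The states.* Passing to the limit in (4), we find that $(\bar u,\bar p)$ and $(\bar u',\bar p')$ solve (10) at $h^*$, with datum $\bar g=B(\bar y-\beta(h^*)\mathbf 1+\sigma\bar\xi)$. A stationary field with a finite second moment is almost surely tempered. Hence $\bar u=\bar u'=U(\bar g)$, and the results of section 3 apply to this field.

We claim that $u_0^2$ is uniformly integrable along the sequence. Let $T_Mu$ be the truncation of $u$ to $[-M,M]$, and put $x=u-T_Mu$. Since $x$ is a nondecreasing function of $u$, we have $\langle p_b,(\nabla x)_b\rangle\ge0$ for every $b$. Testing (4) with $x$ gives $c\|x\|^2\le\langle g-AT_Mu,x\rangle$. As $|AT_Mu|\le CM$ pointwise, we get

$$\mathbb E\big[u_0^2;\,|u_0|>M\big]\le C\,\mathbb E\big[g_0^2+M^2;\,|u_0|>M\big].$$

By (18), $g_0^2$ is uniformly integrable. So the upper limit of the right side is at most $C\,\mathbb E[\bar g_0^2+M^2;\,|\bar u_0|\ge M]$, which tends to zero as $M\to\infty$. This proves the claim, and the same argument applies to $u'$. Consequently

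$$(19)\qquad N^{-1}\mathbb E\|u-u'\|^2=\mathbb E|u_0-u_0'|^2\to0,$$

and $\bar a=\bar a'$ by (16).

*Step 3: The limiting adjoint equation.* Let $Z$ be the active set of $\bar u$. For $b\in Z$, the right side of (9) tends to zero. Thus $(\bar p,\bar v)$ satisfies (15), and $\bar v$ is constant on plateaus by Theorem 3.4. The same holds for $\bar v'$.

For $b\notin Z$ put $H_b=\varphi_0''((\nabla\bar u)_b)\succeq0$. For such $b$ we eventually have $|(\nabla u)_b|>\gamma$, and hence $w_b\to H_b(\nabla\bar v)_b$.

Let $\psi$ be finitely supported and constant on the plateaus of $\bar u$. When (6) is tested with $\psi$, only cells outside $Z$ contribute, so we may pass to the limit. Subtracting the primed equation shows that, almost surely, $d=\bar v-\bar v'$ satisfies

$$(20)\qquad\langle Ad,\psi\rangle+\alpha\sum_{b\notin Z}\langle H_b(\nabla d)_b,(\nabla\psi)_b\rangle=0\quad\text{for all such }\psi .$$

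*Step 4: Uniqueness.* Let $\tau=0$ in cases (a) and (c), and $\tau=\alpha$ in case (b). All $\tau$-clusters of $\bar u$ are finite, by Theorem 3.3 or Proposition 3.5.

Put $q_b=H_b(\nabla d)_b$ if $|(\nabla\bar u)_b|>\tau$, and $q_b=0$ otherwise. This stationary field has a finite second moment. In case (a) this is because $H_b=0$. In case (b) we have $|H_b|\le1/\alpha$ on the cells concerned. In case (c) it follows from Fatou's lemma.

Let $V_L$ be the union of the $\tau$-clusters contained in $\Lambda_L$, and take $\psi=d\,\mathbf 1_{V_L}$ in (20). Cells with $[b]\subset V_L$ contribute nonnegative terms. Call a cell *cut* if its stencil meets both $V_L$ and its complement. Every cut cell has $|(\nabla\bar u)_b|>\tau$. Therefore

$$\sum_{j\in\Lambda_L}d_j(Ad)_j\le\sum_{j\in\Lambda_L\setminus V_L}|d_j(Ad)_j|+C\sum_{b\text{ cut}}|q_b|\max_{j\in[b]}|d_j| .$$

Fix $R\ge1$. Each pixel or cell on the right either belongs to a deterministic boundary layer with $O(RL)$ elements, or meets a $\tau$-cluster of diameter larger than $R$. The summands are integrable stationary fields, and all clusters are finite. We take expectations, divide by $L^2$, and let $L\to\infty$ and then $R\to\infty$. This gives $\mathbb E[d_0(Ad)_0]\le0$.

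On the other hand, by Lemma 2.1,

$$\mathbb E[d_0(Ad)_0]=\lim_{L\to\infty}L^{-2}\,\mathbb E\langle A(d\mathbf 1_{\Lambda_L}),d\mathbf 1_{\Lambda_L}\rangle\ge c\,\mathbb E\,d_0^2 .$$

Hence $\bar v=\bar v'$.

*Step 5: Conclusion.* Let $f_0,f_0'\in\mathbb R^m$ be the rows of $D_hF(u,h)$ and $D_hF(u',h')$ at the origin. They converge to the same limit. They are bounded by a constant plus fixed finite sums of terms $C(|u_j|+|u'_j|+|\widetilde\xi_j|)$. By Step 2 and (18), their squares are uniformly integrable.

Since $v_0$ and $v_0'$ are bounded in $L^2$, the difference $f_0v_0-f_0'v_0'$ is uniformly integrable. It tends to zero by Step 4. With (19), we obtain

$$\mathbb E\Delta\le(\mathbb E|u_0-u_0'|^2)^{1/2}+\mathbb E|f_0v_0-f_0'v_0'|\to0 .$$

This contradicts (17). $\square$

The proof also covers a fixed number of frames with independent noises, coupled through a regular objective such as the sample variance in [11, section 6.3]. One carries all frames along in Step 1 and performs each later step frame by frame.

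## 5. Stationarity conditions on large images

In this section we assume case (a) or case (b) of Theorem 4.1.

**Corollary 5.1** (Asymptotic equivalence of stationarity concepts). *On the event of Theorem 4.1, let $J$ be $\Gamma$-regular, and let $G$ be the hypergradient of any $\delta$-fine linearization at any $h\in Q$. Let $h_1,h_2\in Q$ be within distance $\delta$ of $h$.*

(i) *Inequality (1) holds.*

(ii) *If $\operatorname{dist}(-G,\mathcal N_Q(h_1))\le\varepsilon N$, then $\widehat J(h_2)\ge\widehat J(h_1)-2\varepsilon N|h_2-h_1|$.*

(iii) *If $h$ is B-stationary, then $\operatorname{dist}(-G,\mathcal N_Q(h))\le\varepsilon N$.*

*Proof.* For $0<\gamma\le\delta$, let $\widehat J_\gamma$ be the smoothed reduced objective on the single tile $\Omega$. It is $C^1$. By Theorem 4.1, its gradient is within $\varepsilon N$ of $G$ on the segment $[h_1,h_2]$. So (1) holds for $\widehat J_\gamma$. Since $|\varphi_\gamma-\varphi_0|\le\gamma$ and (3) is strongly convex, $\widehat J_\gamma\to\widehat J$ pointwise as $\gamma\to0$. This proves (i).

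Under the hypothesis of (ii) we have $\langle G,h_2-h_1\rangle\ge-\varepsilon N|h_2-h_1|$, and the claim follows from (i).

In (iii), inequality (1) gives $\langle G,x\rangle\ge-\varepsilon N|x|$ for every $x$ in the tangent cone of $Q$ at $h$. Let $x$ be the projection of $-G$ onto this cone. Then $\langle G,x\rangle=-|x|^2$ and $|x|=\operatorname{dist}(-G,\mathcal N_Q(h))$. $\square$

Part (ii), with $h_1=h$, applies to every C- or M-stationary point, and to every stationary point of a $\delta$-fine smoothed or tiled problem. It also justifies a stopping test of the kind used in [11, Algorithm 6.2]. Suppose that $\gamma\le\delta$ and that the projected step $h_1=P_Q[h-G/N]$ satisfies $|h_1-h|\le\min(\varepsilon,\delta)$. Then $h-G/N-h_1\in\mathcal N_Q(h_1)$, so (ii) holds at $h_1$. None of these tolerances depends on $N$.

**Corollary 5.2** (Smooth limit). *Let $(y,u_{\rm ref})$ be a stationary random field independent of $\xi$, with $y_0\in[0,1]$ and $\mathbb E\,u_{{\rm ref},0}^2<\infty$. Let $J=\frac12\|u-u_{\rm ref}\|^2$. Almost surely, $\widehat J/N$ converges uniformly on $Q$, as $n\to\infty$, to a function $\bar J$ with a continuous gradient $\bar G$. Moreover, $G/N\to\bar G(h)$ uniformly in $h$ and over all $\delta_n$-fine linearizations, for any sequence $\delta_n\to0$.*

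Here a gradient is a field whose integrals along segments in $Q$ give the increments of $\bar J$.

*Proof.* Fix $l>2r$ and take $\gamma=1/l$. Tile $\Omega$ by $l\times l$ squares, enlarging those in the last row and column to sides less than $2l$. The objective and the hypergradient of a tile $T$ are continuous in $h$. They are bounded by $C\sum_{j\in T}(1+z_j^2+u_{{\rm ref},j}^2)$.

We apply the multiparameter ergodic theorem [15] in the space of continuous functions on $Q$; it extends to that space by approximation with simple functions. The enlarged tiles contribute $o(N)$. So the tiled objective and its gradient, divided by $N$, converge uniformly almost surely to a continuous pair $(\bar J_l,\bar G_l)$.

Almost surely $\sup_n\|u_{\rm ref}\|/n$ and $\sup_n\|z\|/n$ are finite. In particular, $J$ is $\Gamma$-regular for all $n$ with a single integer $\Gamma$. By the Borel–Cantelli lemma, the conclusion of Theorem 4.1 holds eventually for each integer $\Gamma$ and each rational $\varepsilon$.

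Thus, for large $l$ and then large $n$, the pair $(\widehat J/N,G/N)$ is uniformly within $O(\varepsilon)$ of $(\bar J_l,\bar G_l)$. The pairs $(\bar J_l,\bar G_l)$ therefore form a Cauchy sequence, and their limit has the stated properties. $\square$

## 6. Necessity of noise and of dimension two

Both examples use nearest-neighbor anisotropic TV with unit weights, $K=I$, and $\mu=0$. All cells that meet $\Omega$ are retained.

### 6.1. A noiseless image

**Proposition 6.1.** *Let $\sigma=0$, $\beta=0$, and $\lambda(h)=h\in[4\alpha,12\alpha]$. Let $y$ be the checkerboard with values $0$ and $1$, and let $J=\frac12\|u-y\|^2$. Then $\widehat J(h)/N\to\frac12\min(\frac12,4\alpha/h)^2$. In particular, for small $\varepsilon$ and any fixed $\delta$, no $G$ satisfies (1) at $h=8\alpha$ once $n$ is large.*

*Proof.* Write $y=(\mathbf 1+\chi)/2$ with $\chi_j=\pm1$. On $\mathbb Z^2$, the state equation is solved by

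$$u=\tfrac12\mathbf 1+\big(\tfrac12-4\alpha/h\big)_+\chi,\qquad p_b=\min\big(1,h/(8\alpha)\big)\operatorname{sign}(\nabla\chi)_b .$$

Restrict this pair to $\Omega$ and correct $p$ on the boundary cells. The result solves (4) with $g$ changed by a bounded amount at $O(n)$ pixels. The solution is Lipschitz in $g$, so $\|u(h)-u\|^2=O(n)$. This gives the limit, which has a kink at $8\alpha$. $\square$

### 6.2. A noisy volume

We use Imbrie's theorem [12], in the form given in [10, Theorem 1.1] at zero temperature. Let $\operatorname{Per}(V)$ count the lattice edges leaving $V\subset\mathbb Z^3$. Let $V_\Lambda$ be the almost surely unique minimizer of

$$(21)\qquad\alpha\operatorname{Per}(V)-\sigma\sum_{j\in V}\xi_j\quad\text{over }V\subset\Lambda .$$

If $\sigma/\alpha$ is small enough, then for every cube $\Lambda=[-L,L]^3$ the origin belongs to $V_\Lambda$ with probability at most $e^{-c\alpha^2/\sigma^2}$, where $c$ is an absolute constant.

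**Proposition 6.2.** *Let $\Omega=\{1,\dots,n\}^3$, $N=n^3$, $y=0$, $\lambda=1$, $\beta(h)=h\in[-1,1]$, and $J(u)=-\sum_ju_j$. Let $\sigma/\alpha>0$ be small enough. Then for every $\delta\in(0,1]$ and all large $n$, with probability at least $1/2$, no $G$ satisfies (1) at $h=0$ with $\varepsilon=1/5$.*

*Proof.* Let $u=u(0)$. By (4), the functional (21) with $\Lambda=\Omega$ is at least $-\sum_{j\in V}u_j$, with equality for $V=\{u>0\}$. Hence $\{u>0\}=V_\Omega$.

Since the perimeter is submodular, $V_\Lambda$ increases with $\Lambda$. Comparing with a large cube centered at $j$ gives $\mathbb P(u_j>0)\le1/8$ for small $\sigma/\alpha$. By symmetry, $\mathbb P(u_j\ne0)\le1/4$. So $N_0=\#\{j:u_j\ne0\}$ is at most $N/2$ with probability at least $1/2$.

The solution is a Lipschitz function of $z$, and $z$ has a density. Thus, almost surely, the derivative $\dot u$ of $u(h)$ at $h=0$ exists and vanishes wherever $u_j=0$. Monotonicity of the subdifferential gives

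$$\|\dot u\|^2\le-\langle\mathbf 1,\dot u\rangle=\widehat J'(0)\le\|\dot u\|\sqrt{N_0},$$

so $\widehat J'(0)\le N_0$.

On the other hand, summing (4) over $\Omega$ leaves only the $6n^2$ boundary cells. Hence $|\widehat J(\delta)-\widehat J(0)-\delta N|\le12\alpha n^2$. If $N_0\le N/2$, then (1) would force both $G\le0.7N$ and $G\ge0.8N-12\alpha n^2/\delta$. This is impossible for large $n$. $\square$

In this example $\widehat J$ is almost surely differentiable at each fixed $h$, so generic differentiability alone cannot give Theorem 4.1. In dimension two, two questions remain open: an explicit bound for $\delta$, and whether the multiplier bound in case (c) can be dropped.
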